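\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\WFR}{\operatorname{WFR}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}

\title[A Short Proof of the SRNF--WFR Identity]{The Square Root Normal Field Distance and the Wasserstein-Fisher-Rao Distance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Bauer, Hartman and Klassen: the square root normal field (SRNF) shape distance between two piecewise linear surfaces equals the Wasserstein-Fisher-Rao (WFR) distance between their area measures. The proof rests on one fact: on a connected open set where the normal is constant, area can be redistributed at no cost. It needs no subdivision of faces, no extension theorem for homeomorphisms and no approximation of reparametrizations. The same argument shows that smooth reparametrizations suffice.
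\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the identity, found by Bauer, Hartman and Klassen \cite[Theorem~3.4]{BHK}, that links elastic shape analysis of surfaces to unbalanced optimal transport. Our purpose is to give a simpler proof of it. We first recall the two distances involved and the existing proof.

\subsection*{Background:}
The square root normal field (SRNF) of Jermyn, Kurtek, Klassen and Srivastava \cite{JKKS} represents a parametrized surface by its unit normal times the square root of its area element. The shape distance is the infimum of the $L^2$ distance between two such fields over all reparametrizations. The Wasserstein-Fisher-Rao (WFR) distance \cite{CPSV1,KMV,LMS} compares measures whose total masses may differ, and can be defined by a minimization over semi-couplings \cite{CPSV2}.

The theorem of \cite{BHK} says that, for piecewise linear (PL) surfaces, the first distance is the second one evaluated on the area measures. Its proof begins by replacing bi-Lipschitz reparametrizations with PL ones. This uses the continuity of the group action in the $W^{1,2}$ topology and density theorems for Sobolev maps \cite[Theorem~3.1 and Lemma~3.3]{BHK}. One inequality then comes from Cauchy-Schwarz. For the other, the faces are cut into triangles whose areas are prescribed by a semi-coupling. The triangles are shrunk and matched in pairs, the matching is extended over their complement to a PL homeomorphism, and the contribution of the complement is estimated.

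Hartman, Bauer and Klassen \cite[Theorem~3.1]{HBK} extended the identity to all $L^2$ fields, by an approximation argument that takes the PL theorem as input. For closed planar curves the analogous identity fails in general; Cristinelli and Iglesias \cite{CI} recently proved it for convex curves.

\subsection*{Contributions:}
We never construct a matching between the two surfaces. Instead we change each field separately, by moves of distance zero, until the $L^2$ distance between the two fields is exactly the cost of a given semi-coupling. There is only one kind of move, the redistribution of area within a connected open set (Lemma~\ref{lem:move}). We use it first to gather the area of each face into a small disc. The field then vanishes on the connected complement of these discs, and the same move carries the area, one normal direction at a time, to where the semi-coupling requires it.

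No result from \cite{BHK,HBK}, from transport theory or from PL topology is used in this proof. It treats smooth and bi-Lipschitz reparametrizations together, so that their equivalence becomes a consequence of the argument. In Section~\ref{sec:general}, which is not needed for the main theorem, we recover the extension of \cite{HBK}.

Several ingredients come from earlier work. The matrix form of the WFR distance (Lemma~\ref{lem:matrix}) and the use of Cauchy-Schwarz for the easy inequality are from \cite{BHK}; we reprove both. Lemma~\ref{lem:move} is an approximate form of Moser's theorem on volume forms, and we prove it by his flow method \cite{Moser}. As a small error is allowed, the divergence equation of that method does not have to be solved. Klassen and Michor \cite{KM} already used rearrangements of flat regions to find distinct surfaces at SRNF distance zero. Moving one object at a time in the complement of the others is a familiar way to show that diffeomorphisms act transitively on finite configurations of points; see \cite{MV} for that fact.

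\section{Semi-couplings and the Wasserstein-Fisher-Rao distance}
In this section we define the WFR distance and write it out for measures of finite support.

\subsection{The semi-coupling formulation}
All measures below are finite, nonnegative Borel measures.

\begin{definition}[WFR distance \cite{CPSV2}, in the form used in \cite{BHK}]
A \emph{semi-coupling} of two measures $\mu,\nu$ on $S^2$ is a pair $(\alpha,\beta)$ of measures on $S^2\times S^2$ such that $\alpha$ has first marginal $\mu$ and $\beta$ has second marginal $\nu$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
\int\Big|\sqrt{\tfrac{d\alpha}{d\lambda}}\,u-\sqrt{\tfrac{d\beta}{d\lambda}}\,v\Big|^2d\lambda(u,v)
=\mu(S^2)+\nu(S^2)-2\int u\cdot v\;d\sqrt{\alpha\beta},
\end{equation}
where $\alpha,\beta\ll\lambda$, and the measure $\sqrt{\alpha\beta}=\big(\frac{d\alpha}{d\lambda}\frac{d\beta}{d\lambda}\big)^{1/2}\lambda$ does not depend on the choice of $\lambda$. The infimum of the cost is $\WFR(\mu,\nu)^2$.
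\end{definition}

\subsection{Measures of finite support}
Let
\begin{equation}\label{eq:atoms}
\mu=\sum_{i=1}^m a_i\delta_{u_i},\qquad \nu=\sum_{j=1}^n b_j\delta_{v_j},
\end{equation}
with the $u_i$ distinct and the $v_j$ distinct. Call a pair $(A,B)$ of nonnegative $m\times n$ matrices \emph{admissible} if all the remainders
\[
A_{i0}:=a_i-\sum_{j=1}^nA_{ij},\qquad B_{0j}:=b_j-\sum_{i=1}^mB_{ij}
\]
are nonnegative, and put
\[
C(A,B)=\sum_{i=1}^m a_i+\sum_{j=1}^n b_j-2\sum_{i=1}^m\sum_{j=1}^n\sqrt{A_{ij}B_{ij}}\;u_i\cdot v_j .
\]

\begin{lemma}\label{lem:matrix}
$\WFR(\mu,\nu)^2$ is the infimum of $C(A,B)$ over all admissible pairs.
\end{lemma}

\begin{proof}
The masses that a semi-coupling $(\alpha,\beta)$ gives to the points $(u_i,v_j)$ form an admissible pair $(A,B)$. Since $\alpha$ is concentrated on $\{u_1,\dots,u_m\}\times S^2$ and $\beta$ on $S^2\times\{v_1,\dots,v_n\}$, the measure $\sqrt{\alpha\beta}$ is concentrated on those points. Hence the cost \eqref{eq:cost} is $C(A,B)$. Every admissible pair arises in this way: take $w\in S^2$ different from all $u_i$ and $v_j$, and give $\alpha$ the further mass $A_{i0}$ at $(u_i,w)$ and $\beta$ the further mass $B_{0j}$ at $(w,v_j)$.
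\end{proof}

\section{The SRNF distance as a Wasserstein-Fisher-Rao distance}
In this section we fix the notation for surfaces, prove the main theorem, and then extend it to arbitrary fields.

\subsection{Surfaces, reparametrizations and area measures}
As in \cite{BHK}, $M$ is a compact, connected, oriented, smooth Riemannian surface, possibly with boundary. Its interior $M^\circ$ is connected and has full measure. A \emph{field} is an element of $L^2(M,\R^3)$, and identities between fields hold almost everywhere. The \emph{area measure} $\mu_q$ of a field $q$ is the image of $|q|^2dx$ under the map $q/|q|:\{q\ne0\}\to S^2$. Its total mass is $\|q\|^2$.

Let $\Gamma_{\Lip}$ be the group of orientation preserving bi-Lipschitz homeomorphisms of $M$, and $\Gamma_\infty$ the subgroup of smooth diffeomorphisms. They act on fields by
\[
q*\gamma=\sqrt{J_\gamma}\;q\circ\gamma,
\]
where $J_\gamma$ is the Jacobian determinant. By the change of variables formula, this action is by linear isometries and $\mu_{q*\gamma}=\mu_q$. It follows that
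\[
d_{\Lip}(q,p)=\inf_{\gamma\in\Gamma_{\Lip}}\|q-p*\gamma\|,\qquad
d_{\infty}(q,p)=\inf_{\gamma\in\Gamma_{\infty}}\|q-p*\gamma\|
\]
are pseudometrics with $d_{\Lip}(q,p)\le d_\infty(q,p)\le\|q-p\|$. In particular they are continuous in $L^2$. We write $q\sim p$ for the equivalence relation $d_\infty(q,p)=0$.

Let $f:M\to\R^3$ be a Lipschitz immersion, that is, a Lipschitz map whose differential is injective almost everywhere. Its SRNF is $\Phi(f)=\sqrt{J_f}\,N_f$, where $J_f$ is the area factor and $N_f$ the oriented unit normal. The chain rule gives $\Phi(f\circ\gamma)=\Phi(f)*\gamma$, so the SRNF shape distance is
\[
d_{\mathcal S_{\Lip}}([f_1],[f_2]):=\inf_{\gamma\in\Gamma_{\Lip}}\|\Phi(f_1)-\Phi(f_2\circ\gamma)\|=d_{\Lip}(\Phi(f_1),\Phi(f_2)).
\]

\begin{definition}[Faceted fields]
A field $q$ is \emph{faceted} if there are finitely many disjoint, nonempty, connected open subsets of $M^\circ$ (the \emph{faces}), each with a unit vector (its \emph{normal}), such that $q=|q|\,u$ on every face with normal $u$, and $q=0$ outside the faces.
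\end{definition}

The SRNF of a PL surface is faceted, with the open triangles as faces. This is all that we use about PL surfaces.

\subsection{Equality of the two distances}
The first assertion below is \cite[Theorem~3.4]{BHK}.

\begin{theorem}\label{thm:main}
If $f_1,f_2:M\to\R^3$ parametrize PL surfaces, then
\[
d_{\mathcal S_{\Lip}}([f_1],[f_2])=\WFR(\mu_{\Phi(f_1)},\mu_{\Phi(f_2)}).
\]
More generally, any two faceted fields $q_1,q_2$ satisfy
\begin{equation}\label{eq:main}
d_{\Lip}(q_1,q_2)=d_\infty(q_1,q_2)=\WFR(\mu_{q_1},\mu_{q_2}).
\end{equation}
\end{theorem}

The following lemma supplies the move on which the proof is built.

\begin{lemma}[Redistribution of area]\label{lem:move}
Let $U\subset M^\circ$ be open and connected, and let $u\in S^2$. Suppose that the fields $q,p$ agree outside $U$, and that on $U$
\[
q=\sqrt{\rho_0}\,u,\qquad p=\sqrt{\rho_1}\,u,\qquad\text{where }\rho_0,\rho_1\ge0\text{ and }\int_U\rho_0=\int_U\rho_1 .
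\]
Then $q\sim p$.
\end{lemma}

\begin{proof}
If the integrals vanish, then $q=p$. Otherwise $\sqrt{\rho_0}$ and $\sqrt{\rho_1}$ are limits in $L^2(U)$ of smooth, bounded, strictly positive functions of the same norm. As $d_\infty$ is continuous, we may assume that $\rho_0,\rho_1$ are smooth, bounded and strictly positive on $U$.

Consider the subspace of $L^2(U)$ formed by the functions $\dv X$, where $X$ is a smooth vector field with compact support in $U$. A function orthogonal to it has zero weak gradient, and is constant because $U$ is connected. Since $\rho_0-\rho_1$ is orthogonal to the constants, it lies in the closure of this subspace. As $U$ has finite area, for every $\epsilon>0$ there is thus an $X$ such that
\[
r:=\rho_1-\rho_0+\dv X\qquad\text{satisfies}\qquad\int_U|r|<\epsilon .
\]

For $t\in[0,1]$ put $\rho_t=(1-t)\rho_0+t\rho_1$. Let $\gamma_t\in\Gamma_\infty$, with $\gamma_0=\mathrm{id}$, be the flow of the time-dependent vector field $V_t=X/\rho_t$, extended by zero. It is the identity outside $U$. Liouville's formula $\partial_tJ_{\gamma_t}=J_{\gamma_t}(\dv V_t)\circ\gamma_t$ gives, on $U$,
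\[
\partial_t\big(J_{\gamma_t}\,\rho_t\circ\gamma_t\big)
=J_{\gamma_t}\,\big(\partial_t\rho_t+\dv(\rho_tV_t)\big)\circ\gamma_t
=J_{\gamma_t}\,r\circ\gamma_t .
\]
Using $|\sqrt a-\sqrt b|^2\le|a-b|$, we conclude that
\[
\|q-p*\gamma_1\|^2\le\int_U\big|\rho_0-J_{\gamma_1}\,\rho_1\circ\gamma_1\big|
\le\int_0^1\!\!\int_UJ_{\gamma_t}\,|r|\circ\gamma_t\;dx\,dt=\int_U|r|<\epsilon.\qedhere
\]
\end{proof}

We apply the lemma to faces and to complements of discs. By a \emph{disc} we mean a closed round disc in a chart of $M^\circ$. The complement in $M^\circ$ of finitely many disjoint discs is connected. Indeed, each disc is bordered by a thin open annulus in the complement. If the complement split into two disjoint nonempty open sets, each annulus would lie in one of them, and adding each disc to the set containing its annulus would split $M^\circ$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
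Let $u_1,\dots,u_m$ be the distinct normals of the faces of $q_1$, and $v_1,\dots,v_n$ those of $q_2$. Then $\mu=\mu_{q_1}$ and $\nu=\mu_{q_2}$ have the form \eqref{eq:atoms}. Since $d_{\Lip}\le d_\infty$, the theorem follows from Lemma~\ref{lem:matrix} and the next two claims.

\begin{claim}\label{claim:lower}
For every $\gamma\in\Gamma_{\Lip}$ there is an admissible pair with $C(A,B)\le\|q_1-q_2*\gamma\|^2$.
\end{claim}

\noindent\textit{Proof of Claim~\ref{claim:lower}:}
The field $p=q_2*\gamma$ has area measure $\nu$. Let $E_{ij}$ be the set where $q_1$ is a positive multiple of $u_i$ and $p$ is a positive multiple of $v_j$. Put
\[
A_{ij}=\int_{E_{ij}}|q_1|^2,\qquad B_{ij}=\int_{E_{ij}}|p|^2\qquad\text{if }u_i\cdot v_j>0,
\]
and $A_{ij}=B_{ij}=0$ otherwise. This pair is admissible. Dropping the terms with $u_i\cdot v_j\le 0$ and applying Cauchy-Schwarz to the others, we get
\[
\int_Mq_1\cdot p=\sum_{i,j}u_i\cdot v_j\int_{E_{ij}}|q_1|\,|p|\le\sum_{i,j}\sqrt{A_{ij}B_{ij}}\;u_i\cdot v_j .
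\]
As $\|q_1\|^2=\sum a_i$ and $\|p\|^2=\sum b_j$, this is the claim.

\begin{claim}\label{claim:upper}
Every admissible pair satisfies $d_\infty(q_1,q_2)^2\le C(A,B)$.
\end{claim}

\noindent\textit{Proof of Claim~\ref{claim:upper}:}
Assign to each face of $q_1$, and to each face of $q_2$, a disc inside it. Choose $mn$ further discs $D_{ij}$, for $1\le i\le m$ and $1\le j\le n$. Taking distinct centers and small radii, we make all these discs disjoint. Let $D_{i0}$ be the union of the discs assigned to the faces of $q_1$ with normal $u_i$, and $D_{0j}$ the union of those assigned to the faces of $q_2$ with normal $v_j$. The normalized indicator functions $e_{ij}$ of the sets $D_{ij}$, $(i,j)\ne(0,0)$, are orthonormal in $L^2(M)$. Therefore the fields
\[
p_1=\sum_{i=1}^m\Big(\sum_{j=0}^n\sqrt{A_{ij}}\,e_{ij}\Big)u_i,\qquad
p_2=\sum_{j=1}^n\Big(\sum_{i=0}^m\sqrt{B_{ij}}\,e_{ij}\Big)v_j
\]
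satisfy $\|p_1-p_2\|^2=C(A,B)$. It remains to show that $q_1\sim p_1$ and $q_2\sim p_2$. By symmetry we need only treat $q_1$.

First apply Lemma~\ref{lem:move} in each face of $q_1$, moving all of its area into its assigned disc. This gives
\[
q_1\sim\sum_{i=1}^m\phi_i\,u_i,\qquad\text{where }\phi_i\ge0,\quad\phi_i=0\text{ outside }D_{i0},\quad\int_M\phi_i^2=a_i .
\]
Then, for $i=1,\dots,m$ in turn, replace $\phi_i$ by $\sum_{j=0}^n\sqrt{A_{ij}}\,e_{ij}$. Each replacement is an application of Lemma~\ref{lem:move} in the connected open set
\[
U_i=M^\circ\setminus\bigcup\big\{D_{kj}:\ 1\le k\le m,\ k\ne i,\ 0\le j\le n\big\}.
\]
Indeed, the other summands vanish on $U_i$, whether or not they have been replaced yet. The old and the new coefficient of $u_i$ are nonnegative, vanish outside $U_i$, and have squared norm $a_i$. After the last replacement the field is $p_1$, which proves the claim and the theorem.
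\end{proof}

\begin{remark}
The only diffeomorphisms used in Claim~\ref{claim:upper} come from flows with compact support in $M^\circ$. Hence \eqref{eq:main} remains true when $\Gamma_\infty$ is replaced by the group that they generate, whose elements are isotopic to the identity and fix a neighborhood of $\partial M$. The dimension of $M$ enters only through the connectedness of the sets $U_i$. This is the step that fails for curves, in agreement with the discussion in \cite[Section~1]{CI}.
\end{remark}

\subsection{Extension to Lipschitz surfaces}\label{sec:general}
As in \cite{HBK}, the general case follows by approximation. Here, and only here, we use a result from transport theory: $\WFR$ satisfies the triangle inequality on the set of all measures on $S^2$ \cite{CPSV2,LMS}.\footnote{The cost is often written with $\max(u\cdot v,0)$ in place of $u\cdot v$ on the right of \eqref{eq:cost}. The infimum is the same: move the part of $\alpha$ on $\{u\cdot v<0\}$ to the diagonal by $(u,v)\mapsto(u,u)$, and that of $\beta$ by $(u,v)\mapsto(v,v)$.}

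\begin{corollary}\label{cor:general}
The identity \eqref{eq:main} holds for all $q_1,q_2\in L^2(M,\R^3)$, and in particular for the SRNFs of any two Lipschitz immersions.
\end{corollary}

\begin{proof}
\textbf{Step 1 (finitely many directions).}
Suppose that $\mu_q=\sum a_i\delta_{u_i}$ is a finite sum with distinct $u_i$ and all $a_i>0$. Choose compact sets $K_i\subset M^\circ$ on which $q$ is a positive multiple of $u_i$, with $a_i':=\int_{K_i}|q|^2$ close to $a_i$. They have disjoint open neighborhoods in $M^\circ$, finitely many components of which cover them. Thus $\sum_i\sqrt{a_i/a_i'}\,\mathbf 1_{K_i}\,q$ is faceted. It has area measure $\mu_q$ and tends to $q$ as $a_i'\to a_i$. By continuity of $d_{\Lip}$ and $d_\infty$, \eqref{eq:main} holds whenever both area measures have finite support.

\textbf{Step 2 (arbitrary fields).}
Let $\pi:S^2\to S^2$ be a Borel map with finite image and $|\pi(u)-u|\le\epsilon$ for all $u$. Put $q^\pi=|q|\,\pi(q/|q|)$, with $q^\pi=0$ where $q=0$. Then $\|q-q^\pi\|\le\epsilon\|q\|$, and the semi-coupling $\alpha=\beta=(\mathrm{id},\pi)_\#\mu_q$ shows that $\WFR(\mu_q,\mu_{q^\pi})\le\epsilon\|q\|$. Apply Step~1 to $q_1^\pi,q_2^\pi$ and let $\epsilon\to0$, using the triangle inequality for each of the three distances.
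\end{proof}

The corollary contains \cite[Theorem~3.1]{HBK}, as well as the equality of the smooth and bi-Lipschitz shape distances in \cite[Theorem~3.1]{BHK}. The part of the latter theorem that concerns PL reparametrizations is neither used nor reproved here.

\section{Conclusion}
We have derived the equality of the SRNF and WFR distances from the Cauchy-Schwarz inequality and two further facts: area moves freely within a connected region of constant normal, and finitely many disjoint discs do not disconnect a surface. The same two facts explain why the SRNF distance retains nothing of a surface except its area measure.

\smallskip
\noindent\textbf{Open Questions and Future Work:}
The vector field in Lemma~\ref{lem:move} comes from a density argument, so our proof gives no bound on the distortion of a nearly optimal reparametrization. It would be useful to know how fast the infimum over $L$-bi-Lipschitz reparametrizations approaches the WFR distance as $L\to\infty$.

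\begin{thebibliography}{10}

\bibitem{BHK}
Martin Bauer, Emmanuel Hartman, and Eric Klassen.
\newblock The square root normal field distance and unbalanced optimal transport.
\newblock {\em Applied Mathematics \& Optimization}, 85:35, 2022. arXiv:2105.06510.

\bibitem{CPSV1}
L\'ena\"ic Chizat, Gabriel Peyr\'e, Bernhard Schmitzer, and Fran\c{c}ois-Xavier Vialard.
\newblock An interpolating distance between optimal transport and Fisher--Rao metrics.
\newblock {\em Foundations of Computational Mathematics}, 18(1):1--44, 2018.

\bibitem{CPSV2}
L\'ena\"ic Chizat, Gabriel Peyr\'e, Bernhard Schmitzer, and Fran\c{c}ois-Xavier Vialard.
\newblock Unbalanced optimal transport: Dynamic and Kantorovich formulations.
\newblock {\em Journal of Functional Analysis}, 274(11):3090--3123, 2018.

\bibitem{CI}
Giacomo Cristinelli and Jos\'e A. Iglesias.
\newblock Towards sparse optimization over convex loops: Equivalence of square root velocity distance and Wasserstein-Fisher-Rao.
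\newblock arXiv:2603.22009, 2026.

\bibitem{HBK}
Emmanuel Hartman, Martin Bauer, and Eric Klassen.
\newblock Square root normal fields for Lipschitz surfaces and the Wasserstein Fisher Rao metric.
\newblock {\em SIAM Journal on Mathematical Analysis}, 56, 2024. arXiv:2301.00284.

\bibitem{JKKS}
Ian H. Jermyn, Sebastian Kurtek, Eric Klassen, and Anuj Srivastava.
\newblock Elastic shape matching of parameterized surfaces using square root normal fields.
\newblock In {\em European Conference on Computer Vision}, pages 804--817. Springer, 2012.

\bibitem{KM}
Eric Klassen and Peter W. Michor.
\newblock Closed surfaces with different shapes that are indistinguishable by the SRNF.
\newblock {\em Archivum Mathematicum}, 56(2):107--114, 2020.

\bibitem{KMV}
Stanislav Kondratyev, L\'eonard Monsaingeon, and Dmitry Vorotnikov.
\newblock A new optimal transport distance on the space of finite Radon measures.
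\newblock {\em Advances in Differential Equations}, 21(11/12):1117--1164, 2016.

\bibitem{LMS}
Matthias Liero, Alexander Mielke, and Giuseppe Savar\'e.
\newblock Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures.
\newblock {\em Inventiones Mathematicae}, 211(3):969--1117, 2018.

\bibitem{MV}
Peter W. Michor and Cornelia Vizman.
\newblock $n$-transitivity of certain diffeomorphism groups.
\newblock arXiv:dg-ga/9406005, 1994.

\bibitem{Moser}
J\"urgen Moser.
\newblock On the volume elements on a manifold.
\newblock {\em Transactions of the American Mathematical Society}, 120:286--294, 1965.

\end{thebibliography}

\end{document}
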